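# Compressive Cumulant Sampling: Asymptotically Minimal Sparse Rulers of Every Order

Claude

*Autonomous unpublished manuscript*

***Abstract*— A non-uniform sampler preserves the covariance of every stationary signal exactly when its indices form a sparse ruler. This paper extends that characterization to cumulants of any order $k$ and finds the asymptotic size of the smallest samplers. For steady multi-coset acquisition with period $N$, the minimum number of cosets is $(1+o(1))N^{1-1/k}$, uniformly in $k\ge2$ and with no arithmetic condition on $N$. For $k\ge3$, this replaces the constant in a bound of Alon, Bukh and Sudakov by the optimal one. For non-periodic sampling of lags up to $p$, with $k$ fixed, the minimum is $(c+o(1))p^{1-1/k}$, where $c$ is the value of a continuous extremal problem. Here the ratio of the window length to $p$ must converge and, for $k\ge3$, the window must exceed $p$ by much more than $p^{1-2/k}$. This last exponent cannot be lowered.**

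## I. Problem Statement

Suppose that a real stationary signal $s[n]$, $0\le n<K$, is observed only at the indices in a set $\mathcal I$, and that its cumulants of order $k$ are to be identified. Romero and Leus [1] showed that, for $k=2$, the admissible sets are the sparse rulers: linear rulers in the non-periodic case, and circular rulers for steady periodic acquisition. We ask which sets are admissible for general $k$, and how small they can be.

The first question has a short answer: $\mathcal I$ must contain a translate of every $k$-tuple of instants at which the cumulant may be non-zero. Most of the paper is devoted to the second.

### A. Relation to Covariance Sampling

A sampler of order $k$ also serves every lower order, so it is in particular a covariance sampler for the same lags. The two settings of [1] lead to the following results.

- *Periodic sampling.* Let $M_k^\circ(N)$ be the least size of a subset of $\mathbb Z_N$ containing a translate of every $k$-tuple. Theorem 3 shows that, as $N\to\infty$ and uniformly in $k\ge2$,
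$$M_k^\circ(N)=(1+o(1))N^{1-1/k}.$$
The case $k=2$ was recently settled in [4]. For $k\ge3$ and general $N$, the best earlier bound known to us is $72N^{1-1/k}$, whose proof gives the constant $2+o(1)$ for fixed $k$ [3].

- *Non-periodic sampling.* Let $M_k(p,K)$ be the least number of samples, in a window of length $K>p$, that identify order-$k$ cumulants with lags up to $p$. Fix $k$, let $p\to\infty$ with $K/p\to\gamma\in[1,\infty)$, and for $k\ge3$ assume that $(K-p)/p^{1-2/k}\to\infty$. Theorem 2 shows that $M_k(p,K)/p^{1-1/k}$ converges to the value $c_k(\gamma)$ of a continuous problem, and that $k\le c_k(\gamma)^k<2ek/\pi$.

### B. Applications

*1) Bispectrum Estimation:* The bispectrum is the Fourier transform of the third-order cumulant. A steadily running multi-coset sampler can preserve it with $(1+o(1))N^{2/3}$ of its $N$ cosets, and no design does so with fewer than $N^{2/3}$.

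*2) Blind Channel Identification:* When an i.i.d. sequence passes through a filter with $p+1$ taps, all cumulants of the output vanish beyond lag $p$. For non-Gaussian inputs, those of order $k\ge3$ can carry phase information that the covariance lacks. This is the banded model used below.

### C. Paper Structure

Sec. II fixes the notation and Sec. III gives the sampling criterion. Sec. IV shows that continuous designs can be turned into index sets with no asymptotic loss, and applies this to non-periodic sampling. Sec. V treats periodic sampling. Earlier results, and the ideas borrowed from them, are discussed in Sec. VI.

## II. Multi-coset Sampling

A multi-coset sampler with period $N$, coset set $\mathcal P\subset\{0,\dots,N-1\}$ and $L$ periods has $K=NL$ and
$$\mathcal I=\{a+lN:\ a\in\mathcal P,\ 0\le l<L\}.\tag{1}$$
The non-periodic case is $L=1$.

Throughout, $k\ge2$. A *pattern* in an abelian group is a tuple $x=(x_1,\dots,x_k)$, with repetitions allowed. Its translates are $x+t=(x_1+t,\dots,x_k+t)$. A set $\mathcal A$ *covers* $x$ if some translate of $x$ lies in $\mathcal A^k$. For real patterns, $\operatorname{diam}x=\max_i x_i-\min_i x_i$.

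We use two standard constructions, both found in essence in [3].

*Zero-digit sets.* Let $\mathcal R_{l,b}$ consist of the integers with a zero among their $l$ lowest digits in base $b$. It has period $b^l$ and density at most $l/b$. Any $l$ integers $x_1,\dots,x_l$ are moved into it by a common shift $t\in[0,b^l)$: choose the digits of $t$ in turn, so that the $j$-th digit of $x_j+t$ vanishes.

*Singer sets* [6]. Let $q$ be prime and $m=(q^{k+1}-1)/(q-1)$. Identify $\mathbb Z_m$ with $\mathbb F_{q^{k+1}}^*/\mathbb F_q^*$, and let $\mathcal D$ be a projective hyperplane. Any $k$ points lie in a hyperplane, and every hyperplane is a translate of $\mathcal D$. Thus $\mathcal D$ covers all patterns in $\mathbb Z_m$, and $|\mathcal D|=(q^k-1)/(q-1)<m/q$.

## III. The Cumulant Sampling Criterion

For $0\le p<K$, let $\mathbb S_{k,p}$ be the space of real arrays $C(x)$, $x\in\{0,\dots,K-1\}^k$, that are invariant under permutations and translations of $x$ and vanish when $\operatorname{diam}x>p$. For $k=2$, these are the $p$-banded symmetric Toeplitz matrices.

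**Definition 1:** *A sampler $\mathcal I\subset\{0,\dots,K-1\}$ is $(k,p)$-universal if any two random vectors whose order-$k$ cumulant arrays lie in $\mathbb S_{k,p}$ and agree on $\mathcal I^k$ have the same order-$k$ cumulant array.*

**Lemma 1:** *A sampler is $(k,p)$-universal if and only if it covers every integer pattern of diameter at most $p$.*

*Proof:* Sufficiency follows from translation invariance. Conversely, suppose that such a pattern $x$ is not covered. Let $B\in\mathbb S_{k,p}$ be the indicator of the permuted translates of $x$. Then $B\ne0$, but $B$ vanishes on $\mathcal I^k$.

Monomials are linearly independent on $[0,1]^K$. Hence some bounded function $g$ supported there has zero moments of all orders below $k$, and order-$k$ moments $B$. Adding a small multiple $\epsilon g$ to the white Gaussian density gives another probability density. Its order-$k$ cumulants differ from the Gaussian ones by $\epsilon B$. ∎

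For $k=2$ and $p=K-1$, this is the condition in [1, Theorem 1].

## IV. Universal Cumulant Samplers

The continuous counterpart of an index set is a function $f\ge0$. The counterpart of covering $x$ is the inequality $\rho_f(x)\ge1$, where
$$\rho_f(x)=\int\prod_{i=1}^k f(x_i+t)\,dt.$$
The order $k$ is fixed in this section.

### A. Design of Universal Cumulant Samplers

Three lemmas are needed to pass from $f$ to a set. The first gives the entries of any pattern distinct labels, which we call *colors*.

**Lemma 2:** *There are arbitrarily large $m$ and integers $a_1,\dots,a_r\in[0,m)$, not necessarily distinct, with $r=(1+o(1))m^{1-1/k}$, such that every pattern in $\mathbb Z_m$ has a translate $(a_{c_1},\dots,a_{c_k})$ with distinct colors $c_1,\dots,c_k$.*

*Proof:* Patterns with distinct entries are handled by a Singer set. Any other pattern takes at most $k-1$ values, so it is covered by $\mathcal R_{k-1,b}\cap[0,2b^{k-1})$ reduced modulo $m$, where $b=\lceil m^{1/(k-1)}\rceil$. This set has $O(b^{k-2})=o(m^{1-1/k})$ elements. List it $k$ times and the Singer set once. ∎

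The second lemma enlarges subspaces without creating new linear relations. The field may be small compared with the number of conditions.

**Lemma 3:** *Let $\mathbb F$ be a finite field, $U$ a finite set and $\mathcal E$ a family of $k$-subsets of $U$. Let $W_u^0$, $u\in U$, be subspaces of a finite-dimensional $\mathbb F$-space $Y_0$. Suppose that for each $e\in\mathcal E$ the sum map $\bigoplus_{u\in e}W_u^0\to Y_0$ has a one-dimensional kernel.*

*Then, for some $n$, there are a space $Y\supset Y_0$ of dimension $kn-1$ and $n$-dimensional subspaces $W_u\supset W_u^0$ of $Y$ such that, for each $e\in\mathcal E$, the sum map $\bigoplus_{u\in e}W_u\to Y$ is onto and has the same kernel.*

*Proof:* Enlarge $Y_0$ to dimension $kn_0-1$, with $n_0$ so large that $b_u=n_0-\dim W_u^0\ge0$ for all $u$. For $e\in\mathcal E$, the space $\sum_{u\in e}W_u^0$ has codimension $\sum_{u\in e}b_u$. Choose vectors $y_{e,u,j}$, for $u\in e$ and $1\le j\le b_u$, that span a complement of it.

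Given distinct $\alpha_u$ in a finite extension $\mathbb E$ of $\mathbb F$, put $v_u=(1,\alpha_u,\dots,\alpha_u^{k-1})$. Define $w_e\in\mathbb E^U$ to be zero outside $e$, with
$$w_e(u)=\prod_{u'\in e\setminus\{u\}}(\alpha_u-\alpha_{u'})^{-1}\qquad(u\in e).$$
Lagrange interpolation gives $\sum_{u\in e}w_e(u)v_u=\mathbf e:=(0,\dots,0,1)$.

We claim that $\mathbb E$, the $\alpha_u$ and elements $\beta_{u,j}\in\mathbb E$ can be chosen so that the vectors $\beta_{u,j}w_e$, indexed by the triples $(e,u,j)$ above, are independent over $\mathbb F$. First regard the $\alpha$'s and $\beta$'s as indeterminates. In a relation with coefficients $\lambda_{e,u,j}\in\mathbb F$, the coefficient of $\beta_{u,j}$ in coordinate $u$ is $\sum_{e\ni u}\lambda_{e,u,j}w_e(u)$. The $w_e(u)$ are distinct monomials in the algebraically independent quantities $(\alpha_u-\alpha_{u'})^{-1}$, so all the $\lambda$'s vanish. There are only finitely many non-trivial $\mathbb F$-combinations. It therefore suffices to avoid the zeros of one non-zero polynomial, which is possible when $\mathbb E$ is large.

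Take an $\mathbb F$-linear map $\Psi:\mathbb E^U\to Y_0$ with $\Psi(\beta_{u,j}w_e)=y_{e,u,j}$. Writing $\mathbf 1_u$ for the unit vector at $u$, set $Y=Y_0\oplus\mathbb E^k$ and
$$W_u=W_u^0+\{(\Psi(z\mathbf 1_u),zv_u):z\in\mathbb E\}+\operatorname{span}_{\mathbb F}\{(0,\beta_{u,j}\mathbf e):j\le b_u\}.$$
With $n=n_0+[\mathbb E:\mathbb F]$, we have $\dim Y=kn-1$ and $\dim W_u\le n$. Enlarge $W_u$ to dimension $n$ if necessary.

The sum $\sum_{u'\in e}W_{u'}$ contains both $(y_{e,u,j},\beta_{u,j}\mathbf e)$ and $(0,\beta_{u,j}\mathbf e)$, so it contains $Y_0$. It also projects onto $\mathbb E^k$, by the Vandermonde determinant. The sum map is therefore onto. Its kernel is one-dimensional and contains the original kernel. ∎

The third lemma converts $Q+1$ representations of a pattern into one representation of each of its refinements. It uses the device of covering a finite plane by its lines through the origin [4], [5]. For a color $c$, write
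$$\ell_c(z)=z_1+cz_2+\dots+c^{k-1}z_k.$$

**Lemma 4:** *Let $Q>r$ be prime, $\mathbb F=\mathbb F_Q$, $V\subset\mathbb F$ and $\operatorname{pos}:V\to\mathbb Z$. Call $X\in\mathbb Z^k$ rich if $(\operatorname{pos}v_1,\dots,\operatorname{pos}v_k)$ is a translate of $X$ for at least $Q+1$ tuples $v\in V^k$. Then there are $d\ge1$ and sets $A_1,\dots,A_r\subset\operatorname{pos}(V)\times\mathbb F^d$ with*
$$|A_c|\le|V|\,Q^{-1/k}\,Q^{d(1-1/k)}$$
*and the following property. For all distinct colors $c_1,\dots,c_k$, all rich $X$ and all $h_1,\dots,h_k\in\mathbb F^d$, some $t\in\mathbb Z\times\mathbb F^d$ satisfies $(X_i,h_i)+t\in A_{c_i}$ for every $i$.*

*Proof:* Richness is invariant under permutations, so we may assume that $c_1<\dots<c_k$. Let
$$U=\{(c,z):1\le c\le r,\ z\in\mathbb F^k,\ \ell_c(z)\in V\}.$$
A *class* $S$ consists of colors $c_1<\dots<c_k$, a rich $X$ up to translation, and a pattern $h'$ in the group $\mathbb F^k$ up to translation. There are finitely many classes.

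For each class, choose $Q+1$ tuples $v$ representing $X$. Each determines a unique $t'\in\mathbb F^k$ with $\ell_{c_i}(h_i'+t')=v_i$ for all $i$, and hence an *edge* $\{(c_i,h_i'+t'):1\le i\le k\}\subset U$. Different $v$ give different $t'$, so the edges of one class are disjoint. Moreover, an edge determines its class.

Give each class its own space
$$Y_S=\mathbb F^2\otimes\big(\mathbb F^k/\langle(1,\dots,1)\rangle\big).$$
If $\varepsilon_i$ is the image of the $i$-th unit vector, then $\sum_i\eta_i\otimes\varepsilon_i=0$ exactly when $\eta_1=\dots=\eta_k$. Label the edges of $S$ by $Q+1$ pairwise non-proportional non-zero vectors $\xi\in\mathbb F^2$. Assign $\xi\otimes\varepsilon_i\in Y_S$ to the $i$-th vertex of the edge labeled $\xi$. Let $W_u^0\subset Y_0=\bigoplus_SY_S$ be the span of the vectors assigned to $u$. There is at most one of them in each $Y_S$.

For an edge $e$, the kernel of the sum map splits according to $S$. The vertices of $e$ have distinct colors, so their vectors in $Y_S$ have distinct indices $i$. A non-trivial relation in $Y_S$ thus requires all $k$ indices and a common $\xi$, which means that $e$ is an edge of $S$. Hence the kernel is spanned by $(\xi\otimes\varepsilon_i)_i$ in the class of $e$, and Lemma 3 applies.

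Let $W_u^\perp\subset Y^*$ be the annihilator of $W_u$, and put
$$A_c=\{(\operatorname{pos}\ell_c(z),z,g):\ (c,z)\in U,\ g\in W_{(c,z)}^\perp\}\subset\mathbb Z\times\mathbb F^k\times Y^*.$$
Here $d=k+kn-1$ and $|A_c|=|V|Q^{k-1}Q^{(k-1)n-1}$, which is the stated bound.

Given $h_i=(h_i',g_i)$, let $S$ be the class of the colors, $X$ and $h'$. The linear form $\xi\mapsto\sum_ig_i(\xi\otimes\varepsilon_i)$, computed in $Y_S$, vanishes at the label of some edge $\{u_1,\dots,u_k\}$ of $S$. The functionals $-g_i|_{W_{u_i}}$ then jointly annihilate the kernel of the sum map, so they are restrictions of a single $t''\in Y^*$. Thus $g_i+t''\in W_{u_i}^\perp$ for all $i$. The definition of the edge supplies the other components of $t$. ∎

It remains to realize this construction in the integers, where addition produces carries.

**Theorem 1:** *Let $f\ge0$ be continuous and supported in $[\alpha,\beta]$, and let $\epsilon>0$. For all sufficiently large $N$, there is a set $\mathcal A\subset\mathbb Z\cap[(\alpha-\epsilon)N,(\beta+\epsilon)N]$ with*
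$$|\mathcal A|\le\Big(\int f+\epsilon\Big)N^{1-1/k}$$
*that covers every $x\in\mathbb Z^k$ with $\rho_f(x/N)\ge1$.*

*Proof:* Fix a small $\eta>0$, and take $m$ and $r\le(1+\eta)m^{1-1/k}$ from Lemma 2. Let $\Lambda$ be the least common multiple of $r!$ and of the Vandermonde determinants of all $k$-sets of colors.

*Step 1: discretization.* By uniform continuity, for large $n$ we have $n^{-1}\sum_jf(j/n)\le\int f+\eta$ and
$$\frac1n\sum_{t\in\mathbb Z}\prod_if\Big(\frac{X_i+t}{n}\Big)\ge1-\eta\tag{2}$$
whenever $X\in\mathbb Z^k$ satisfies $\|X-nw\|_\infty\le3$ for some $w$ with $\rho_f(w)\ge1$. Fix such an $n>6/\epsilon$.

For a large prime $Q>2\Lambda$, define $\lambda>0$ by $\lambda^k(1-\eta)n=Q+1$. Let $V$ have $\lceil\lambda f(j/n)\rceil$ elements at each position $j$. Every $X$ satisfying (2) is then rich, and
$$|V|\le\Big(\int f+O(\eta)\Big)n^{1-1/k}Q^{1/k}\le Q.$$
The implied constant depends only on $k$ and $f$. Embed $V$ in $\mathbb F_Q$, and take $d$ and $A_1,\dots,A_r$ from Lemma 4. None of these choices depends on $N$.

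*Step 2: a number system.* Let $b$ be the largest integer with $b\equiv1\pmod\Lambda$ and $nmg\le N$, where $g=Q^db^{kd}$. As $N\to\infty$, we have $b\to\infty$ and $nmg/N\to1$.

Use $T=d(k+1)$ digit positions, arranged in $d$ blocks. Each block has one position of radix $Q$ followed by $k$ positions of radix $b$. Denote the radices by $b_1,\dots,b_T$, and give position $l$ the weight $g_l=\Lambda^{T-l}b_1\cdots b_{l-1}$. An additional top digit has weight $g$. The carry rules are
$$b_lg_l=\Lambda g_{l+1}\quad(l<T),\qquad b_Tg_T=g.\tag{3}$$
Since $\gcd(g_1,g_T)=1$, every integer is an integer combination of the weights. Applying (3) from the bottom upwards gives an expansion whose $l$-th digit lies in $[0,b_l)$ for every $l\le T$. Since all $b_l\ge2\Lambda$, we also have
$$\sum_lb_lg_l\le2g.\tag{4}$$
Write $\langle X;h;y\rangle$ for the integer with top digit $X$, $Q$-digits $h\in\mathbb Z^d$ and $b$-digits $y\in(\mathbb Z^k)^d$.

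For a constant $H=H(k,r)$ specified below, let
$$B_c=\{z\in\mathbb Z^k\cap[-H,b+H]^k:\ \ell_c(z)\equiv0\pmod b\}.$$
The coefficients of $\ell_c$ are units modulo $b$. So $B_c$ has $b^{k-1}$ points in $[0,b)^k$ and $O(b^{k-2})$ others. Define
$$\mathcal A=\bigcup_{c=1}^r\big\{a_c+m\langle X;h;y\rangle:\ h\in[0,Q)^d,\ (X,h\bmod Q)\in A_c,\ y\in B_c^d\big\}.$$
Multiplying the cardinalities gives $|\mathcal A|\le(\int f+O(\eta))(nmg)^{1-1/k}$, which suffices for small $\eta$. By (4), each element is within $5mg$ of $mgX$, where $X\in[\alpha n,\beta n]$. Hence $\mathcal A$ lies in the required interval.

*Step 3: covering.* Let $\rho_f(x/N)\ge1$. We may assume that $x_1=0$, so all $x_i=O(N)$. After a translation by less than $m$, Lemma 2 lets us write the entries as $a_{c_i}+m\langle X_i;h_i;y_i\rangle$, with distinct colors and reduced digits. Adding the same integer to one digit of all $k$ entries is a translation. We do this in three rounds.

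1. In each block $j$, add to the $b$-digits the vector $t\in[0,b)^k$ that solves $\ell_{c_i}(y_i^j+t)\equiv0\pmod b$ for all $i$. Then simultaneously subtract $b$ from every $b$-digit that has reached $b$, compensating by (3). Each block now has the form
$$y_i^j=\bar y_i^j+\Lambda\delta_i^j,\qquad\bar y_i^j\in[0,b)^k,\quad\ell_{c_i}(\bar y_i^j)\equiv0\pmod b,\tag{5}$$
with $\delta_i^j\in\{0,1\}^k$ having first coordinate zero. The $Q$-digits lie in $[0,Q+\Lambda)$, and each top digit has grown by at most one.

2. By (4) and $nmg/N\to1$, the top digits now satisfy $\|X-nx/N\|_\infty\le3$, so $X$ is rich. Apply the translation of Lemma 4, adding numbers in $[0,Q)$ to the $Q$-digits. Then reduce these digits to $[0,Q)$ by (3). Now $(X_i,h_i\bmod Q)\in A_{c_i}$, and (5) still holds, with $\delta_i^j\in\{0,1,2\}^k$.

3. In each block, add to the $b$-digits the solution $t'$ of $\ell_{c_i}(t')=-\Lambda\ell_{c_i}(\delta_i^j)$, $1\le i\le k$. By Cramer's rule, $t'$ is integral and bounded in terms of $k$ and $r$. We perform no further carries. For a suitable $H$, every block of the $i$-th entry now lies in $B_{c_i}$.

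The resulting translate of $x$ lies in $\mathcal A^k$. ∎

### B. Linear Sparse Rulers

Recall that $M_k(p,K)$ is the least size of a $(k,p)$-universal sampler in a window of length $K>p$.

**Definition 2:** *For $\gamma>1$, let $C_k(\gamma)$ be the infimum of $\int f$ over continuous $f\ge0$, supported in $[0,\gamma]$, with $\rho_f(x)\ge1$ whenever $\operatorname{diam}x\le1$. For $\gamma\ge1$, let $c_k(\gamma)$ be the monotone limit of $C_k(\gamma')$ as $\gamma'\downarrow\gamma$.*

**Theorem 2:** *Fix $k\ge2$. Let $p\to\infty$, with $K>p$ and $K/p\to\gamma\in[1,\infty)$. If $k\ge3$, assume also that $(K-p)/p^{1-2/k}\to\infty$. Then*
$$M_k(p,K)=(c_k(\gamma)+o(1))\,p^{1-1/k},$$
*where*
$$k\le c_k(\gamma)^k\le\frac2\pi\,\frac{k^k}{(k-1)^{k-1}}<\frac{2ek}{\pi}.\tag{6}$$
*Moreover, for all $k\ge3$ and $K>p$,*
$$M_k(p,K)\ge(p+1)(K-p)^{-1/(k-2)}.\tag{7}$$

*Proof:* Let $\eta>0$ be small, and let $\psi$ be a continuous probability density supported in $[0,\eta]$. We will use the dilation $f_\lambda(t)=\lambda^{-1/k}f(t/\lambda)$, for which $\rho_{f_\lambda}(\lambda x)=\rho_f(x)$ and $\int f_\lambda=\lambda^{1-1/k}\int f$.

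*The bounds (6).* The integral of $\rho_f$ over the patterns with $x_1=0$ is $(\int f)^k$. Those of diameter at most one have volume $k$, as one sees by splitting according to the smallest entry. This gives the lower bound.

For the upper bound, let $a=1/(2k-2)$ and
$$f(t)=\max\big\{1,\sqrt{a/t},\sqrt{a/(1-t)}\big\}\qquad(0<t<1),$$
with $f=0$ elsewhere. Then $\int f=1+2a$. A pattern of diameter $1-\sigma<1$ has
$$\rho_f(x)\ge\int_0^\sigma\frac{a\,dt}{\sqrt{t(\sigma-t)}}=\pi a.$$
The continuous function $f*\psi$ satisfies the same inequality for diameters up to $1-2\eta$. Dilating, normalizing and letting $\eta\to0$ gives $c_k(\gamma)^k\le(1+2a)^k/(\pi a)$, as required.

*Lower asymptotic bound.* Given a universal $\mathcal I$, put $f(t)=p^{1/k-1}\sum_{a\in\mathcal I}\psi(t-a/p)$. If $\operatorname{diam}x\le1-\eta$, then
$$\rho_f(x)\ge p^{1-k}\sum_{y\in\mathbb Z^k,\ y_1=0}\rho_\psi(x-y/p).$$
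Indeed, each non-zero term has $\operatorname{diam}y\le p$, so $y$ has a translate in $\mathcal I^k$. The right side is a Riemann sum tending to $1$, uniformly in $x$. Since $\int f=|\mathcal I|/p^{1-1/k}$, dilation gives
$$\liminf\frac{M_k(p,K)}{p^{1-1/k}}\ge(1-\eta)^{1-1/k}\,C_k\Big(\frac{\gamma+2\eta}{1-\eta}\Big).$$
Now let $\eta\to0$.

*Upper asymptotic bound.* Choose $\gamma'>\gamma$ with $(1-\eta)\gamma'<\gamma$, and a function admissible for $C_k(\gamma')$ with integral at most $c_k(\gamma)+\eta$. Apply Theorem 1 at scale $N=\lfloor(1-\eta)p\rfloor$. After translation, this gives at most $(c_k(\gamma)+2\eta)p^{1-1/k}$ points of the window that cover all diameters up to $N$.

For the remaining diameters, set $b=\lceil(p/\eta)^{1/k}\rceil$, $B=b^{k-2}$ and $S=\lceil\eta b\rceil B$. The hypotheses give $K-p\ge B$ for large $p$. Add the following points of the window:

- its first $S$ and last $S$ points;
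- those in $\mathcal R_{k-2,b}$;
- those $z\in(N,p+S)$ with $(z\bmod S)<B$.

This adds $O(\eta^{1/k}p^{1-1/k})$ points, with a constant depending only on $k$ and $\gamma$.

Consider a pattern $0=x_1\le\dots\le x_k$ with $N<x_k\le p$. Choose $t_0\in[0,B)$ that moves the $k-2$ middle entries into $\mathcal R_{k-2,b}$. If $x_k\ge K-S$, then $t_0$ puts the two end entries among the first and last $S$ points. Otherwise, choose $t\in[0,S)$ with $t\equiv t_0\pmod B$ and $((x_k+t)\bmod S)<B$. In both cases the pattern is covered. Letting $\eta\to0$ proves the asymptotic formula.

*The bound (7).* There are $(p+1)^{k-2}$ patterns $(0,x_2,\dots,x_{k-1},p)$ with entries in $[0,p]$. Only $K-p$ shifts keep them in the window, and each shift covers at most $|\mathcal I|^{k-2}$ of them. ∎

For example, $1.442<c_3(\gamma)<1.626$. For $k\ge3$, (7) shows that $M_k(p,K)/p^{1-1/k}\to\infty$ if $K-p=o(p^{1-2/k})$, so the exponent in the hypothesis cannot be lowered. At $p=K-1$, it shows that every sample is needed. Unlike covariances, higher-order cumulants can therefore be sampled compressively only if the window extends beyond the largest lag.

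## V. Circular Sparse Rulers

In periodic sampling, each entry of a pattern matters only modulo the period. This freedom reduces the leading constant to one.

### A. Steady Acquisition

**Definition 3:** *A circular sparse ruler of order $k$ is a set $\mathcal P\subset\mathbb Z_N$ that covers every pattern in $\mathbb Z_N$. The least size of such a set is $M_k^\circ(N)$.*

With $L=\infty$, the set (1) covers all integer patterns exactly when $\mathcal P$ is such a ruler. In view of Theorem 1, it is enough to find a continuous design of mass nearly one that covers some lift of every pattern on the circle.

**Lemma 5:** *For every $k\ge2$ and $\epsilon>0$, there is a continuous, compactly supported $f\ge0$ on $\mathbb R$ with $\int f\le1+\epsilon$ such that every $x\in\mathbb R^k$ satisfies $\rho_f(x+\nu)\ge1$ for some $\nu\in\mathbb Z^k$.*

*Proof:* We work in an auxiliary group and return to $\mathbb R$ at the end. The parameters are a large integer $J$, a large $m$ from Lemma 2, and a small $\sigma<1/(4k^2)$. For each $y\in\mathbb Z_m^k$ with $y_1=0$, fix distinct colors $c_1(y),\dots,c_k(y)$ and a shift $n(y)$ such that $y_i+n(y)=a_{c_i(y)}$. Let $\kappa(y)$ be the set of these colors.

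Let $G$ be the group of points $(z,\theta)$ with coordinates
$$z_0,\dots,z_{J-1}\in\mathbb R/m\mathbb Z,\qquad z_J\in\mathbb R,\qquad\theta_{j,\kappa,c}\in\mathbb R/\mathbb Z.$$
Here $1\le j\le J$, $\kappa$ is a $k$-set of colors and $c\in\kappa$. Each *block* $(j,\kappa)$ is subject to
$$\sum_{c\in\kappa}\theta_{j,\kappa,c}=z_j\pmod1.\tag{8}$$
As Haar measure, take Lebesgue measure in $z$ and, given $z$, the uniform probability measure in $\theta$. Given $z$, the blocks are independent, and any $k-1$ coordinates of a block are independent and uniform.

Let $\omega\in G$ have $z_J=1$ and all other coordinates zero. The quotient $\bar G=G/\mathbb Z\omega$ has volume $m^J$. Say that a function $F$ on $G$ *serves* a pattern $x$ if $\rho_F(x_1+\nu_1\omega,\dots,x_k+\nu_k\omega)\ge1$ for some $\nu\in\mathbb Z^k$. We will serve every pattern with total mass close to $m^{J(1-1/k)}$. Write $x_i=(z^i,\theta^i)$, and normalize so that $x_1=0$.

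For $1\le j\le J$ and $y$ as above, let $u_j(y)\in[0,1)$ be given by
$$u_j(y)\equiv-\sum_i\theta^i_{j,\kappa(y),c_i(y)}\pmod1.$$
Starting from any $u_0\in[0,1)$, define successively
$$y^j=\big(\lfloor z_j^i+u_j\rfloor\big)_{i=1}^k\quad(0\le j\le J),\qquad u_{j+1}=u_{j+1}(y^j)\quad(j<J).\tag{9}$$
Call $x$ *good* if $y^J$ does not depend on $u_0$.

*Step 1: good patterns.* Let $\varphi=\sigma^{-1}\mathbf 1_{[0,\sigma]}$ on $\mathbb R/\mathbb Z$, and let $\chi$ be the indicator of $[0,1+k\sigma]$, in $\mathbb R$ or $\mathbb R/m\mathbb Z$ as appropriate. Put
$$F_0(z,\theta)=\chi(z_J)\prod_{j=1}^J\ \sum_{c=1}^r\Big(\chi(z_{j-1}-a_c)\prod_{\kappa\ni c}\varphi(\theta_{j,\kappa,c})\Big).$$
Its mass is $(1+k\sigma)^{J+1}r^J$. We show that it serves every good $x$, with $\nu=-y^J$.

Denote the integration variable in $\rho_{F_0}$ by $(t,\tau)$. Restrict $t_0$ to the values $u_0+n(y^0)$ with $u_0\in[0,1)$. These form a set of measure one, and each determines a sequence (9). In the $j$-th sum of the $i$-th factor, keep only the term $c=c_i(y^{j-1})$.

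Now integrate over $\tau$. At level $j$, every block other than $\kappa(y^{j-1})$ has at most $k-1$ constrained coordinates and contributes $1$. By (8), the remaining block contributes the convolution $\varphi^{*k}(t_j-u_j)$. Restrict $t_j$ to $u_j+n(y^j)+[0,k\sigma]$ for $0<j<J$, and $t_J$ to $u_J+[0,k\sigma]$. Each convolution has integral one on its interval, and all the retained factors $\chi$ equal one there. Hence $\rho_{F_0}\ge1$ at the stated lift.

*Step 2: exceptional patterns.* Say that a family of patterns has *cost at most* $\zeta$ if there are Riemann integrable $f_1,\dots,f_k\ge0$ on $\bar G$ such that, for every $x$ in the family,
$$\prod_i\int f_i\le\zeta\,m^{J(k-1)},\qquad\int_{\bar G}\prod_if_i(x_i+w)\,dw\ge1.\tag{10}$$
Such a family, together with its permutations, is served by a function of mass at most
$$k^{1+1/k}\,\zeta^{1/k}\,m^{J(1-1/k)}.\tag{11}$$
To see this, rescale the $f_i$ by constants of product one so that their masses agree. Add them, regard the sum as a function on the slab $0\le z_J<1$ of $G$, and multiply by $k^{1/k}$. As $t_J$ runs over $[0,1)$, the vector $\nu=-(\lfloor z_J^i+t_J\rfloor)_i$ takes at most $k$ values. One of them accounts for at least $1/k$ of the second integral in (10), and gives the required lift.

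Let $Z\subset\bar G$ consist of the points satisfying at least one of these conditions:

- (a) $lz_j$ is within $4k$ of zero in $\mathbb R/m\mathbb Z$, for some $j<J$ and $2\le l\le k$;
- (b) $z_j$ is within $\sigma$ of a multiple of $1/k$, for some $j\le J$.

Call $x$ *exceptional* if $x_i-x_{i'}\in Z$ for some $i\ne i'$. Put $\Phi(z)=\prod_{j=0}^J\sigma^{-1}\mathbf 1_{[0,\sigma]}(z_j)$. Take $f_1=\Phi$, let $f_2$ be the indicator of $Z+\operatorname{supp}\Phi$, and let the other $f_i$ equal one. This shows that, up to permutation, the exceptional patterns have cost $O_k(J/m+J\sigma)$.

*Step 3: the remaining patterns.* Let $x$ be neither good nor exceptional. Its *cell* at level $j<J$ is $\beta=(\lfloor z_j^i\rfloor)_{i=2}^k\in\mathbb Z_m^{k-1}$. The *candidates* of a cell $\beta$ are the $2^{k-1}$ vectors $y$ with $y_1=0$ and $y_i-\beta_i\in\{0,1\}$ for $i\ge2$. The vector $y^j$ in (9) is always a candidate of the level-$j$ cell.

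Call a cell *regular* if its candidates have distinct color sets. All cells of $x$ are regular. Otherwise, one candidate at some level $j$ would be a translate of another with its entries rearranged by a permutation $\pi\ne\mathrm{id}$. All the differences $z_j^{\pi(i)}-z_j^i$ would then be within $2$ of a common value. Summing around a cycle of $\pi$ of length $l\ge2$ shows that $l$ times such a difference is within $4l$ of zero. This is excluded by (a).

A color set arises from at most $k!$ vectors $y$, and each $y$ is a candidate of $2^{k-1}$ cells. Thus each cell shares a color set with fewer than $C=4^{k-1}k!$ other cells. Greedily divide the regular cells into $C$ *types*, so that cells of the same type share no color set. Note that $C$ does not depend on $m$ or $J$.

Let $I$ be one of the intervals $(l/k,(l+1)/k)$, $0\le l<k$. Call $I$ *free at level $j$* if it contains none of the $k-1$ points $-z_j^i\bmod1$, $i\ge2$. At every level some interval is free. If $I$ is free at level $j\ge1$, then
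$$u_j(y)\notin I\quad\text{for some candidate }y\text{ of the cell at level }j-1.\tag{12}$$
Otherwise $y^j$ would not depend on $u_0$, and $x$ would be good.

For a type $\mathcal T$ and an interval $I$, call level $j\ge1$ *active* if the cell at level $j-1$ has type $\mathcal T$ and $I$ is free at level $j$. For one of the $Ck$ pairs $(\mathcal T,I)$, at least $J/(Ck)$ levels are active. Fix a pair. We bound the cost of all remaining patterns that have this many active levels for it.

Let $I'$ be the middle half of $I$, and let $\mu=(2k)^{-2^{k-1}}$. Define $\Gamma$ on $(\mathbb R/\mathbb Z)^{2^{k-1}}$ to be $0$ if all its arguments lie in $I'$, and $1/(1-\mu)$ otherwise. It has mean one. With $y$ ranging over the candidates of $\beta$, put
$$f_1(z,\theta)=\Phi(z)\prod_{j=1}^J\prod_{\beta\in\mathcal T}\Gamma\Big(\big(-\theta_{j,\kappa(y),c_1(y)}\big)_y\Big),$$
and for $i\ge2$ put
$$f_i(z,\theta)=\prod_{\substack{1\le j\le J\\ (-z_j\bmod1)\notin I}}\ \prod_{\substack{\beta\in\mathcal T\\ \beta_i=\lfloor z_{j-1}\rfloor}}\ \prod_y\varphi\big(\theta_{j,\kappa(y),c_i(y)}\big).$$
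At each level, a block belongs to at most one pair $(\beta,y)$ with $\beta\in\mathcal T$. Therefore $\int f_1=1$ and $\int f_i=m^J$ for $i\ge2$.

Consider the second integral in (10), with $w=(t,\tau)$. The factor $\Phi$ confines each $t_j$ to $[0,\sigma]$. By (b), adding $t$ to $z^i$ changes none of the conditions in the definition of $f_i$. For fixed $t$, the integral over $\tau$ factors over the pairs $(j,\beta)$, and there are two cases.

- Suppose that $j$ is not active, or that $\beta$ is not the cell of $x$ at level $j-1$. Then some $f_i$ with $i\ge2$ imposes nothing on the blocks of $(j,\beta)$. Each of these blocks has at most $k-1$ coordinates involved, so the factor is $1$.

- Suppose that $j$ is active and $\beta$ is that cell. The functions $\varphi$ integrate to one, and by (8) they force each $-\tau_{j,\kappa(y),c_1(y)}$ to lie within $k\sigma<1/(4k)$ of $u_j(y)$. By (12), some argument of $\Gamma$ lies outside $I'$, so the factor is $1/(1-\mu)$.

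The integral is thus at least $(1-\mu)^{-J/(Ck)}$. After rescaling $f_1$, the family has cost at most $(1-\mu)^{J/(Ck)}$.

*Step 4: return to the line.* Add $F_0$ and the functions supplied by (11). The sum serves every pattern, and its mass divided by $m^{J(1-1/k)}$ is at most
$$(1+k\sigma)^{J+1}\Big(\frac r{m^{1-1/k}}\Big)^J+O_k\big((J/m+J\sigma)^{1/k}\big)+O_k\big((1-\mu)^{J/(Ck^2)}\big).$$
Choose $J$ large, then $m$ large and $\sigma$ small, to make this less than $1+\epsilon/2$. The sum is Riemann integrable with compact support, so it has a continuous, compactly supported majorant $F$ obeying the same strict bound.

Dropping one coordinate from each block identifies $G$ with $\mathbb R\times(\mathbb R/\mathbb Z)^D$ for some $D$, with $\omega=(1,0)$. Give the torus volume one and multiply $F$ by $m^{J/k}$. This leaves $\rho_F$ unchanged and makes $\int F<1+\epsilon/2$.

For an integer $R$, the homomorphism $\iota(t)=(t,Rt,R^2t,\dots,R^Dt)$ maps $1$ to $\omega$. For continuous, compactly supported $h$ on $G$,
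$$\int_{\mathbb R}h(\iota(t))\,dt\longrightarrow\int_Gh\qquad(R\to\infty).$$
This follows from trigonometric approximation in the torus variables and the Riemann–Lebesgue lemma. By the Arzelà–Ascoli theorem, the convergence is uniform over the functions $h(w)=\prod_iF(x_i+w)$ with $x_1=0$, since they are bounded, equicontinuous and supported in one compact set.

Hence $f=F\circ\iota$ has $\int f\to\int F$, and $\rho_f(x)-\rho_F(\iota x_1,\dots,\iota x_k)\to0$ uniformly in $x$. For large $R$, multiplying $f$ by a constant slightly above one finishes the proof. ∎

We can now determine the size of minimal circular rulers.

**Theorem 3:** *For every $\epsilon>0$ there is $N_0$ such that, for all $N\ge N_0$ and all $k\ge2$,*
$$N^{1-1/k}\le M_k^\circ(N)\le(1+\epsilon)N^{1-1/k}.$$

*Proof:* A set $\mathcal P$ covers at most $N|\mathcal P|^k$ of the $N^k$ patterns, which gives the lower bound. For the upper bound, by passing to subsequences it suffices to treat three regimes as $N\to\infty$.

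*Fixed $k$.* Apply Theorem 1 to the function of Lemma 5, with $\epsilon/2$ in both. For every $x\in\mathbb Z^k$, the resulting set covers some $x+N\nu$. Its reduction modulo $N$ is the required ruler.

*Growing $k<\sqrt{\log N}$.* By the prime number theorem, there is a prime $q\le(N/(2k))^{1/k}$ with $q=(1-o(1))N^{1/k}$. Its Singer modulus satisfies $m\le2q^k\le N/k$. The integers in $[0,N+m)$ with residue in $\mathcal D$ cover all patterns with entries in $[0,N)$. Their number is at most $(N+2m)/q=(1+o(1))N^{1-1/k}$.

*$k\ge\sqrt{\log N}$.* We use the random construction of [3]. Keep each residue independently with probability $P=\min\{1,(2k^3\log N/N)^{1/k}\}$, and note that $P\le(1+o(1))N^{-1/k}$. If $P=1$, we are done. Otherwise, every pattern has at least $N/k^2$ disjoint translates, so it is missed with probability at most $\exp(-P^kN/k^2)=N^{-2k}$. All patterns are therefore covered with probability at least $1-N^{-k}$. By Markov's inequality, for large $N$ some such outcome has at most $(1+\epsilon/2)PN$ elements. ∎

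### B. Banded Cumulants

As with covariances, a band restriction makes finitely many periods behave like steady acquisition.

**Theorem 4:** *Let $N-1\le p\le N(L-1)$. The multi-coset sampler (1) is $(k,p)$-universal if and only if $\mathcal P$ is a circular sparse ruler of order $k$. Consequently, as $N\to\infty$, the least sampling rate $|\mathcal P|/N$ of such a sampler is $(1+o(1))N^{-1/k}$, uniformly in $k\ge2$ and in the admissible $p$ and $L$.*

*Proof:* Every pattern in $\mathbb Z_N$ has representatives in $[0,N-1]$, of diameter at most $p$. Necessity thus follows from Lemma 1. Conversely, translate a pattern of diameter at most $p$ so that its smallest entry is $0$. Some $t\in[0,N-1]$ moves all its residues into $\mathcal P$. Its largest entry is then at most $p+N-1<NL$, so (1) covers it. The rate follows from Theorem 3. ∎

## VI. Relation to Previous Work

For $k=2$, the characterizations in Lemma 1 and Theorem 4 are those of Romero and Leus [1], developed further in [2]. Their extension to order $k$ is elementary, and the contribution here lies in the sizes of the minimal samplers. Reconstruction of third-order statistics from compressed observations is studied in [7].

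Circular rulers of order $k$ are the $k$-universal sets of Alon, Bukh and Sudakov [3], who asked how sharp the counting bound is. For fixed $k$, their construction has constant $1+o(1)$ at the Singer moduli, but loses a factor of two in passing to a general modulus. Theorem 3 removes this loss.

The closest earlier result is that of Li, Li and Luo [4]. They prove the case $k=2$ of Theorem 3 with an explicit error term, which we do not obtain, and also treat general abelian groups. The idea behind (9), that a chain of Singer digits tends to forget its incoming carry, appears in their paper. For $k=2$, the few intervals of lags where this fails can be repaired cheaply. For $k\ge3$, knowing that few patterns are missed gives no evident repair. The coordinates $\theta$ and Step 3 of Lemma 5 are introduced to supply one.

Assigning the lines of a finite plane to disjoint representations is also not new. It is used in [4, Sec. 3], where it is adapted from work on covering codes of radius two, and in [5] for almost-coverings by longer sums. Those constructions allow a small proportion of the selected tuples to fail. Lemma 3 eliminates all failures, and the number system (3) transfers the exact covering to the integers. That system is a variant of rational-base numeration [8].

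For ordinary sparse rulers, Leech [9] obtained the lower constant $1.5602\ldots$, which Bernshteyn and Tait [10] showed is not sharp. Wichmann [11] obtained the upper constant $\sqrt3$. Kravitz [12] related difference bases of large multiplicity to an autocorrelation problem of Barnard and Steinerberger [13], whose example also has inverse-square-root singularities. Chen and Gu [14] state the continuous relaxation as a lower bound for sparse rulers. Theorem 2 shows that such a relaxation is attained at multiplicity one, at every fixed order. It allows $k=2$ and $K=p+1$, where (6) gives the upper constant $\sqrt{8/\pi}<\sqrt3$.

## VII. Conclusions

Universal samplers of order $k$ are the sets that contain a translate of every relevant $k$-point pattern. For steady or banded periodic acquisition, their minimum size asymptotically equals the counting bound, for all large periods and uniformly in the order. For non-periodic acquisition, under the window conditions of Theorem 2, it is given by a continuous extremal problem. The constructions are asymptotic and are not claimed to be competitive at practical lengths. Good error terms, the exact values of $c_k(\gamma)$, and the borderline case $K-p\asymp p^{1-2/k}$ for $k\ge3$ are left open.

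## References

[1] D. Romero and G. Leus, "Compressive covariance sampling," in *Proc. Information Theory and Applications Workshop*, 2013.

[2] D. Romero, R. López-Valcarce, and G. Leus, "Compression limits for random vectors with linearly parameterized second-order statistics," *IEEE Trans. Inf. Theory*, vol. 61, 2015. arXiv:1311.0737.

[3] N. Alon, B. Bukh, and B. Sudakov, "Discrete Kakeya-type problems and small bases," *Israel J. Math.*, vol. 174, 2009. arXiv:0711.1604.

[4] S. Li, Y. Li, and G. Luo, "Asymptotically optimal difference bases in finite abelian groups," arXiv:2612.50646.

[5] "The minimum density of binary covering codes," preprint, arXiv:2612.45940.

[6] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, pp. 377–385, 1938.

[7] Y. Wang and Z. Tian, "Third-order statistics reconstruction from compressive measurements," arXiv:2007.15202.

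[8] S. Akiyama, C. Frougny, and J. Sakarovitch, "Powers of rationals modulo 1 and rational base number systems," *Israel J. Math.*, vol. 168, 2008.

[9] J. Leech, "On the representation of 1, 2, …, n by differences," *J. London Math. Soc.*, vol. 31, pp. 160–169, 1956.

[10] A. Bernshteyn and M. Tait, "Improved lower bound for difference bases," arXiv:1901.09411.

[11] B. Wichmann, "A note on restricted difference bases," *J. London Math. Soc.*, vol. 38, pp. 465–466, 1963.

[12] N. Kravitz, "Generalized difference sets and autocorrelation integrals," *Acta Arith.*, vol. 199, pp. 199–219, 2021.

[13] R. C. Barnard and S. Steinerberger, "Three convolution inequalities on the real line with connections to additive combinatorics," *J. Number Theory*, vol. 207, pp. 42–55, 2020.

[14] S. Chen and E. Gu, "An improved lower bound for the minimum-autocorrelation constant," arXiv:2610.18888.
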